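# How Many Wyner–Ziv Codes Replace Access to Gaussian Side Information During Encoding?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iriyama proposed to measure the value of side information at the encoder by the number of codes without it that are needed to match one code with it. The codes run in parallel, and an error is counted only if all of them fail. He treated lossless coding. We treat lossy coding of a memoryless jointly Gaussian source under squared error, where encoder side information does not lower the optimal rate. Assume that the correlation coefficient is not $0$ or $\pm1$ and that the rate is strictly above the rate-distortion function. We prove that the error exponent of $k$ Wyner–Ziv codes falls short of the exponent with encoder side information by an amount of exact order $1/k^2$. Hence no fixed number of codes suffices. At block length $n$ and equal code size, the number of codes needed to match the error probability itself lies between constant multiples of $\sqrt n/\log n$ and $\sqrt n$. The constants depend on the source, the distortion level and the rate. The converses hold for arbitrary codes and rest on a covering theorem for curved planks in Gaussian space.

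## I. Introduction

This paper concerns fixed-length lossy source coding with side information. Following Iriyama [1], we speak of an $A_n$-code when the encoder and the decoder both see the side information. We speak of a $B_n$-code, or Wyner–Ziv code, when only the decoder sees it. A designer who has a $B_n$-code and wants a smaller error probability can do one of two things:

- (a) show the side information to the encoder;
- (b) run $k$ $B_n$-codes of the same size, and count an error only if all of them fail.

Iriyama measures the merit of (a) by the least $k$ for which (b) is as good. For lossless coding of general sources, he proved that about $n^s$ codes, for any $s>1$, attain the reliability function of $A_n$-codes at its points of continuity. He left other multi-terminal problems open. His proof uses the fact that the two kinds of code have the same optimal rate for every source, and this is false in lossy coding [2].

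If a finite-alphabet memoryless source has a rate loss and the rate lies strictly between the two rate-distortion functions, then exponentially many codes are needed, by the exponential strong converse [3]. The delicate case is that of no rate loss. Its classical example is the Gaussian source with squared error [2], [4]. For this source, with correlation coefficient other than $0,\pm1$, and for every rate above the rate-distortion function, we prove two results.

- The exponent lost by using $k$ $B_n$-codes in place of one $A_n$-code is $\Theta(1/k^2)$ (Theorem 1).
- The number of $B_n$-codes needed to match the error probability of an optimal $A_n$-code of the same size is $n^{1/2+o(1)}$ (Theorem 2).

The closest earlier work deals with a single code. Kelly and Wagner [5] bounded the Gaussian Wyner–Ziv exponent. They identified a tension between binning errors and distortion errors, and asked whether there is an exponent loss. Kochman and Wornell [6] showed that no exponent is lost near the rate-distortion function in the high-rate limit. Second-order rates have recently been determined by Xu and Zhou in the Gaussian case (see the account in [7, Lemma 66]) and by Zhou [8] in the discrete case. Rowan, Phan and Khisti [9] also ask that one of several decoders succeed, but their decoders share one message and have different side information.

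For $k=1$, the lower bound in Theorem 1 is the exponent loss anticipated in [5]. Our subject is the dependence on $k$. A converse for one code does not settle this, because different codes may fail on disjoint rare events.

Our converses show that, for a fixed source word, a $B_n$-code with little rate to spare succeeds essentially only on a thin curved plank of side-information words. We then show that $k$ such planks leave enough Gaussian measure uncovered (Theorem 3). The second step is a probabilistic version of the maximization in Bang's solution of the plank problem [10]. The first step introduces an auxiliary noisy observation, a device that goes back to Ozarow [11]. The direct part of Theorem 1 uses successive refinement (cf. [12]) with unevenly spaced layers, implemented with the Poisson matching lemma of Li and Anantharam [13].

Section II states the coding theorems. Section III states the theorem on planks, which does not refer to coding. Section IV contains the proofs, and Section V gives concluding remarks.

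## II. Results for Gaussian $A_n$-codes and $B_n$-codes

Let $(X_j,Y_j)$ be i.i.d. jointly Gaussian pairs with positive variances and correlation coefficient other than $0,\pm1$. After centering both variables and rescaling $Y_j$, we may write
$$X_j=Y_j+Z_j,\qquad Y_j\sim N(0,\tau),\quad Z_j\sim N(0,\sigma^2),\qquad \tau,\sigma^2>0, \tag{2.1}$$
with $Y_j$ and $Z_j$ independent. The source word is $X=(X_1,\dots,X_n)$, the side information is $Y=(Y_1,\dots,Y_n)$, and $P$ is their joint law. Fix a distortion level $D>0$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

An $A_n$-code of size $\|c\|=M$ is a pair $c=(f,g)$ of Borel maps
$$f:\mathbb R^n\times\mathbb R^n\to\{1,\dots,M\},\qquad g:\{1,\dots,M\}\times\mathbb R^n\to\mathbb R^n .$$
It is a $B_n$-code if $f(x,y)=f(x)$ does not depend on $y$. Its success set is
$$T_n(c)=\{(x,y):\ |x-g(f(x,y),y)|^2\le nD\}.$$

**Definition 1.** The minimum error probabilities at block length $n$ are
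$$e_A(M)=\inf_{c\in A_n,\ \|c\|=M}P\big(T_n(c)^c\big),\qquad e_B(M;k)=\inf_{c_i\in B_n,\ \|c_i\|=M}P\Big(\bigcap_{i=1}^kT_n(c_i)^c\Big).$$

Here $k$ counts all the codes, whereas [1] counts the $k-1$ additional ones. Both quantities are nonincreasing in their arguments, and
$$e_A(kM)\le e_B(M;k),\qquad e_B(M;kl)\le e_B(lM;k). \tag{2.2}$$
The first inequality is the subadditivity of $A_n$-codes [1]: an encoder that sees $y$ can name a successful code and send its message. For the second, write a message of size $lM$ as a pair $(m,j)$ with $1\le j\le l$. Then use $l$ codes, each of which sends $m$ and decodes with its own fixed value of $j$.

Throughout the paper we assume
$$R>\max\{0,\tfrac12\log(\sigma^2/D)\}. \tag{2.3}$$
The right-hand side is the rate-distortion function for both kinds of code [4].

### A. Reliability function

**Definition 2.** For positive integers $k_n$, put
$$\rho_A(R)=\sup\liminf_{n\to\infty}\frac1n\log\frac1{e_A(M_n)},\qquad \rho_B(R;k_n)=\sup\liminf_{n\to\infty}\frac1n\log\frac1{e_B(M_n;k_n)},$$
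where the suprema are over sequences with $\limsup\frac1n\log M_n\le R$.

Let $\psi(u)=u-1-\log u$ and $E(v)=\frac12\psi(v/\sigma^2)$. An $A_n$-encoder can subtract $Y$, so $\rho_A$ is the Gaussian version of Marton's exponent [14], [15]:
$$\rho_A(R)=E(De^{2R}). \tag{2.4}$$
This formula also follows from the proofs below. Our main result is the following.

**Theorem 1.** *Assume (2.1) and (2.3). There are $b_1,C_1>0$, depending only on $\tau,\sigma^2,D,R$, such that for every integer $k\ge1$,*
$$\frac{b_1}{k^2}\ \le\ \rho_A(R)-\rho_B(R;k)\ \le\ \frac{C_1}{k^2}.$$

**Corollary 1.** *Assume (2.1), (2.3) and $\log k_n=o(n)$. Then $\rho_B(R;k_n)=\rho_A(R)$ if and only if $k_n\to\infty$.*

**Remark 1.** Suppose that a helper who sees $(X,Y)$ gives a fixed number $d$ of bits to the encoder of a Wyner–Ziv code. The reliability function of this system is $\rho_B(R;2^d)$. Indeed, each value of the help defines a $B_n$-code. Conversely, the helper can name a successful code among $2^d$, and the encoder can forward that name at no cost in rate. By Theorem 1, the exponent still lost with $d$ bits of help is $\Theta(4^{-d})$. □

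### B. Finite block length

The quantity introduced in [1] compares the error probabilities themselves, at equal code size.

**Definition 3.** $K_n(M)=\min\{k\ge1:\ e_B(M;k)\le e_A(M)\}$.

**Theorem 2.** *Assume (2.1) and (2.3). There are $b_2,C_2>0$, depending only on $\tau,\sigma^2,D,R$, such that if $\frac1n\log M_n\to R$, then for all large $n$,*
$$b_2\frac{\sqrt n}{\log n}\ \le\ K_n(M_n)\ \le\ C_2\sqrt n .$$

## III. Results for planks in Gaussian space

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

**Definition 4.** A Borel set $S\subset\mathbb R^d$ is an *$(\omega,\kappa,L)$-plank with direction $e$*, where $|e|=1$, if there is an $L$-Lipschitz function $F:\mathbb R^d\to[0,\infty)$ such that $F(\xi)+\kappa|\xi|^2/2$ is convex and
$$F(\xi)\le\omega,\qquad F(\xi+he)\ge h-\omega-\kappa h^2/2\qquad\text{for all }\xi\in S,\ h\ge0. \tag{3.1}$$

An ordinary plank $\{|\langle\xi,e\rangle-u|\le\omega\}$ is an $(\omega,0,1)$-plank, with $F=(\langle\xi,e\rangle-u)^+$. The definition is preserved when the parameters are increased. It is also preserved by restriction to an affine subspace parallel to $e$.

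**Theorem 3.** *Let $S_1,\dots,S_k$ be $(\omega,\kappa,L)$-planks in $\mathbb R^d$, with arbitrary directions.*

*(a) If $\kappa\le1$, then $\gamma(S_1)\le8\omega$.*

*(b) If $25k\kappa\omega\le1$ and $\omega^2\ge\log(2k)$, then*
$$\gamma\Big(\bigcap_{i=1}^kS_i^c\Big)\ \ge\ \frac14\exp\big(-1458\,k^2L^2\omega^2\big).$$

Neither bound depends on $d$. Parallel planks placed side by side around the origin show that the order $k^2\omega^2$ in (b) cannot be improved.

## IV. Proofs

### A. Proof of the result for planks

*Proof of Theorem 3.* (a) Suppose that $\xi$ and $\xi+he$ lie in $S_1$, with $0\le h\le1$. Then (3.1) gives $h/2\le h-\kappa h^2/2\le2\omega$. So every unit segment parallel to $e$ meets $S_1$ in a set of diameter at most $4\omega$. The maxima of the standard normal density over the intervals $[j,j+1]$, $j\in\mathbb Z$, sum to less than $2$. Fubini's theorem gives the claim.

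(b) Let $F_i$ and $e_i$ belong to $S_i$, and put $h=5\omega$. For $\xi\in S_i$, consider the second differences
$$F_j(\xi+he_i)+F_j(\xi-he_i)-2F_j(\xi).$$
For $j\ne i$ this is at least $-\kappa h^2$, by convexity. For $j=i$ it is at least $h-3\omega-\kappa h^2/2$, by (3.1) and $F_i\ge0$. The sum over $j$ is therefore at least $2\omega-25k\kappa\omega^2\ge\omega$.

Put $H=27\omega\sum_jF_j$ and $\pi(\xi)=\exp\{H(\xi)-|\xi|^2/2\}$. For $\xi\in S_i$,
$$\pi(\xi+he_i)\,\pi(\xi-he_i)\ \ge\ e^{27\omega^2-h^2}\pi(\xi)^2=e^{2\omega^2}\pi(\xi)^2 .$$
Hence $\pi(\xi)\le\frac12e^{-\omega^2}[\pi(\xi+he_i)+\pi(\xi-he_i)]$ on $S_i$. Integrating,
$$\int_{S_i}\pi\le e^{-\omega^2}\int\pi\le\frac1{2k}\int\pi .$$
The uncovered set $U=\bigcap_iS_i^c$ thus carries at least half of the mass of $\pi$. By the Cauchy–Schwarz inequality,
$$\tfrac12\,\mathbb E_\gamma e^{H}\le\gamma(U)^{1/2}\big(\mathbb E_\gamma e^{2H}\big)^{1/2}.$$
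The function $H$ is $\ell$-Lipschitz with $\ell=27kL\omega$. Gaussian concentration [16, Theorem 5.5] gives $\mathbb Ee^{2H}\le e^{2\mathbb EH+2\ell^2}$, and Jensen's inequality gives $\mathbb Ee^H\ge e^{\mathbb EH}$. So $\gamma(U)\ge\frac14e^{-2\ell^2}$. □

### B. Proofs of results for $A_n$-codes and $B_n$-codes

Dividing $X$ and $Y$ by $\sqrt D$, we assume $D=1$. Fix a compact interval $I\subset(\max\{1,\sigma^2\},\infty)$ with $e^{2R}$ in its interior. To a code size $M$ we attach
$$v=M^{2/n},\qquad \lambda=\frac v{\sigma^2}-1,\qquad \zeta=\zeta(x,y)=\frac{|x-y|^2-nv}{2v}.$$
Call $M$ *admissible* if $v\in I$. Let $\lambda_-,\lambda_+>0$ be the least and greatest values of $\lambda$ on $I$.

A *constant* is a positive number that depends only on the source, $D$ and $R$. The letters $b,C$ denote constants that may change from line to line. Thresholds for "large $n$" never depend on the codes or on the admissible $M$.

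Let $\phi_u$ be the density of $N(0,uI_n)$. Then
$$\phi_v(x-y)=M^{-1}(2\pi e)^{-n/2}e^{-\zeta}, \tag{4.1}$$
and consequently
$$\phi_v(x-y)\le M^{-1}e^{-\zeta}\phi_1(x-z)\qquad\text{whenever }|x-z|^2\le n. \tag{4.2}$$

Let $Q$ be the law of $(X,Y)$ when $\sigma^2$ is replaced by $v$. Comparing densities gives
$$\frac{dP}{dQ}=e^{-nE(v)-\lambda\zeta}. \tag{4.3}$$
Under $Q$, the variable $\zeta+n/2$ has a gamma distribution of shape $n/2$. Use Stirling's formula and $\log(1+w)\ge w-w^2$ for $|w|\le1/2$. They show that, for large $n$, the density $p_\zeta$ of $\zeta$ satisfies
$$p_\zeta(u)\le\frac C{\sqrt n}\ \text{ for all }u,\qquad p_\zeta(u)\ge\frac b{\sqrt n}e^{-2u^2/n}\ \text{ for }|u|\le\frac n4. \tag{4.4}$$
The derivative of $nE(v)$ with respect to $\log M$ is $\lambda$. So for admissible $M\le M'$,
$$\lambda_-\log(M'/M)\le nE(v')-nE(v)\le\lambda_+\log(M'/M). \tag{4.5}$$

**Lemma 1.** *For large $n$ and admissible $M$, we have $e_A(M)\ge b\,n^{-1/2}e^{-nE(v)}$.*

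*Proof.* For each $y$, the successful $x$ lie in $M$ balls of radius $\sqrt n$. Each ball has volume at most $(2\pi e)^{n/2}/\sqrt{\pi n}$. By (4.1),
$$\mathbb E_Q[e^\zeta1_{T_n(c)}]\le1/\sqrt{\pi n}.$$
Take $u$ to be a sufficiently large constant. By (4.4), the code then succeeds on at most half of the $Q$-probability of $\{u\le\zeta\le u+1\}$, and this probability is at least $b/\sqrt n$. Apply (4.3). □

**The success set of a $B_n$-code.** Under $Q$ we can write
$$X\sim N(0,VI_n),\quad Y=\beta X+\sqrt\nu\,\xi,\qquad V=\tau+v,\quad\beta=\frac\tau V,\quad\nu=\frac{\tau v}V, \tag{4.6}$$
where $\xi\sim\gamma$ is independent of $X$. When $x$ is fixed, we identify $\xi$ with $y=\beta x+\sqrt\nu\,\xi$.

The next lemma says that two successful decodings of one source word, made with independent side information, deviate from it in a common direction.

**Lemma 2.** *There are constants $\delta,a_0$ such that the following holds for large $n$ and every $B_n$-code $(f,g)$ of admissible size. Let $X\sim N(0,VI_n)$, and let $Y',Y''$ be conditionally independent given $X$, each as in (4.6). Put $G'=g(f(X),Y')$ and $G''=g(f(X),Y'')$. Let $\Pi$ be the orthogonal projection onto $X^\perp$. Then the event*
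$$\mathcal B=\big\{|X-G'|^2\le n,\quad|X-G''|^2\le n,\quad\langle G''-Y'',\Pi G'\rangle\le\delta n\big\}$$
*has probability at most $e^{-a_0n}$.*

The proof is in Appendix A. The following lemma is the key to both converses.

**Lemma 3.** *There are constants $a\le1/4$ and $C_0$ with the following property. Let $n$ be large, let $1\le t\le an$, and let $c$ be a $B_n$-code of admissible size. Then there is a Borel function $\eta\ge0$ with $\mathbb E_Q\eta(X)\le3e^{-t}$ such that, for each $x\ne0$, some $(C_0t/\sqrt n,\ C_0/\sqrt n,\ C_0)$-plank $S(x)$ with direction orthogonal to $x$ satisfies*
$$\gamma\{\xi:\ (x,y)\in T_n(c),\ \zeta\ge-t,\ \xi\notin S(x)\}\le\eta(x).$$

*Proof.* **Step 1: regular messages.** For a message $m$, define
$$\mu_m(y)=\int_{f(x)=m}\phi_v(x-y)\,dx .$$
Let $\mu_m^*(y)$ be the same integral over the smaller set
$$\{x:\ f(x)=m,\ |x-g(m,y)|^2\le n,\ \zeta(x,y)\ge-t\}. \tag{4.7}$$
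By (4.2), $\mu_m^*(y)\le e^t/M$. Call $(m,y)$ *regular* if
$$\mu_m(y)\le e^{2t}/M\qquad\text{and}\qquad\mu^*_m(y)\ge e^{-t}/M .$$
Since $\sum_m\mu_m(y)=1$, at most $Me^{-2t}$ messages violate the first condition. Their $\mu_m^*(y)$ sum to at most $e^{-t}$. The same bound holds for the messages that violate the second condition. Hence
$$Q\big(T_n(c),\ \zeta\ge-t,\ (f(X),Y)\text{ not regular}\big)\le2e^{-t}. \tag{4.8}$$

**Step 2: the direction.** Fix $x\neq0$ and $m=f(x)$. Let $p(x)$ be the conditional $Q$-probability of success given $X=x$, and let $q(x)=\Pr(\mathcal B\mid X=x)$. We claim that there is a unit vector $e\perp x$ such that the successful $y$ violating
$$\langle g(m,y)-y,e\rangle\ge\delta\sqrt n \tag{4.9}$$
have conditional probability at most $\sqrt{q(x)}$.

If $p\le\sqrt q$, any $e$ will do. Otherwise, by averaging, some successful $y'$ has
$$\Pr(\mathcal B\mid X=x,\,Y'=y')\le q/p\le\sqrt q<p .$$
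Then $\Pi G'\ne0$, since otherwise this probability would equal $p$. Also $|\Pi G'|=|\Pi(G'-x)|\le\sqrt n$. So $e=\Pi G'/|\Pi G'|$ proves the claim.

Let $S(x)$ be the set of $\xi$ for which $(m,y)$ is regular and (4.9) holds. Let $\eta(x)$ be $\sqrt{q(x)}$ plus the conditional probability of the event in (4.8). Take $a=\min\{a_0/2,\ \delta^2/24,\ 1/4\}$. Lemma 2 and Jensen's inequality give $\mathbb E_Q\eta\le e^{-a_0n/2}+2e^{-t}\le3e^{-t}$.

**Step 3: $S(x)$ is a plank.** If $f^{-1}(m)$ is a null set, then $S(x)$ is empty. Otherwise put
$$\Lambda(y)=\max\{0,\ \log(M\mu_m(y))\}.$$
The function $\log\mu_m(y)+|y|^2/(2v)$ is the logarithm of a Laplace transform, so it is convex. Therefore $\Lambda(y)+|y|^2/(2v)$ is convex.

For $\tilde X\sim N(y,vI_n)$ we have $v\nabla\log\mu_m(y)=\mathbb E[\tilde X-y\mid f(\tilde X)=m]$. For every vector $w$, Jensen's inequality gives
$$\exp\langle w,v\nabla\log\mu_m(y)\rangle\le e^{v|w|^2/2}/\mu_m(y).$$
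With $w=\nabla\log\mu_m(y)$, this reads $|\nabla\log\mu_m|^2\le(2/v)\log(1/\mu_m)$. Hence $\Lambda$ is Lipschitz with constant $\sqrt{(2/v)\log M}\le C\sqrt n$.

Now let $\xi\in S(x)$. By regularity, $\Lambda(y)\le2t$. Consider the points $\tilde x$ of the set (4.7) with $\langle\tilde x-g(m,y),e\rangle<-\sqrt{6t}$. By (4.2), they contribute at most $M^{-1}e^te^{-3t}$ to $\mu_m^*(y)$. The other points therefore contribute at least $(e^{-t}-e^{-2t})/M\ge e^{-2t}/M$. By (4.9) and $6t\le\delta^2n/4$, these other points satisfy $\langle\tilde x-y,e\rangle\ge\delta\sqrt n/2$. Since
$$\phi_v(\tilde x-y-he)=\phi_v(\tilde x-y)\exp\Big\{\frac hv\langle\tilde x-y,e\rangle-\frac{h^2}{2v}\Big\},$$
we obtain, for $h\ge0$,
$$\Lambda(y+he)\ge-2t+\frac{\delta\sqrt n}{2v}h-\frac{h^2}{2v}.$$

Put $\alpha=\delta\sqrt{n\nu}/(2v)$ and $F(\xi)=\Lambda(\beta x+\sqrt\nu\,\xi)/\alpha$. Then Definition 4 holds with $\omega=2t/\alpha$, $\kappa=\nu/(v\alpha)$ and $L\le C$. □

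To apply Theorem 3 while controlling $\zeta$, we split $\xi$. Fix $x$ and a subspace $W\perp x$, and write $\xi=\xi_W+\xi_\perp$ with $\xi_W\in W$ and $\xi_\perp\perp W$. Let $\zeta_\perp=\zeta(x,\beta x+\sqrt\nu\,\xi_\perp)$. Since $x-y=(1-\beta)x-\sqrt\nu\,\xi$ and $\nu<v$,
$$0\le\zeta-\zeta_\perp=\frac{\nu|\xi_W|^2}{2v}\le\frac{|\xi_W|^2}2. \tag{4.10}$$
Given $x$ and $\xi_\perp$, the vector $\xi_W$ is standard Gaussian on $W$.

**A chain of $B_n$-codes.** Consider a Poisson process of points $(u,\theta)$ in $\mathbb R^n\times[0,\infty)$ with Lebesgue intensity. For a positive probability density $p$, the *$p$-order* lists the points by increasing $\theta/p(u)$.

**Lemma 4** (Li and Anantharam [13, Lemma 3]). *Let $p,q$ be positive probability densities. Let $U$ be the location of the first point in the $p$-order, and let $r$ be the rank of this point in the $q$-order. Then $U$ has density $p$, and $\mathbb E[r\mid U]\le1+p(U)/q(U)$.*

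Given numbers $1/v=w_0<w_1<\dots<w_J$, put $d_j=w_j-w_{j-1}$. We construct $J+1$ random $B_n$-codes $c_0,\dots,c_J$ of size $M$, using $J$ independent Poisson processes.

*Encoding.* From process $j$, select the first point in the order of $p_j=\phi_{1/d_j}(\cdot-x)$. Let $U_j$ be its location. The code $c_j$ assigns an independent uniform label in $\{1,\dots,M\}$ to each $j$-tuple of points, one from each of the first $j$ processes. It sends the label of the selected tuple.

*Decoding.* Given $y$ and any tuple with locations $u_1,\dots,u_j$, define recursively
$$\hat x_0=y,\qquad\hat x_l=\frac{w_{l-1}\hat x_{l-1}+d_lu_l}{w_l},\qquad q_l=\phi_{1/d_l+1/w_{l-1}}(\cdot-\hat x_{l-1}).$$
Let $r_l$ be the rank of the $l$th point of the tuple in the $q_l$-order of process $l$. Among the tuples with the received label, the decoder of $c_j$ takes one with least product $r_1\cdots r_j$, and outputs its $\hat x_j$. The code $c_0$ outputs $y$.

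Fix $(x,y)$, and from now on let $\hat x_l,q_l,r_l$ refer to the selected points. Put
$$\ell_j=\frac{p_j(U_j)}{q_j(U_j)},\qquad\Delta_j=\frac{|x-\hat x_j|^2}n .$$
Bayes' formula for Gaussian densities gives
$$\ell_j=\frac{\phi_{1/w_j}(x-\hat x_j)}{\phi_{1/w_{j-1}}(x-\hat x_{j-1})}.$$
The product telescopes, and by (4.1),
$$\Gamma_j:=\ell_1\cdots\ell_j=Me^\zeta\exp\Big\{-\frac n2\big[\psi(w_j)+w_j(\Delta_j-1)\big]\Big\}. \tag{4.11}$$
This also holds for $j=0$, with $\Gamma_0=1$.

A tuple is determined by its vector of ranks. At most $N(1+\log N)^{j-1}$ rank vectors have product at most $N$. So, given the processes, $c_j$ picks a wrong tuple with probability at most $(1+\log M)^{j-1}r_1\cdots r_j/M$. (The bound is trivial when $r_1\cdots r_j>M$.) Given $U_1,\dots,U_J$, the processes remain independent and the densities $q_l$ are fixed. Lemma 4 therefore gives
$$\Pr(c_j\text{ picks a wrong tuple}\mid U_1,\dots,U_J)\le\frac{(1+\log M)^{j-1}}M\prod_{l\le j}(1+\ell_l). \tag{4.12}$$

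**Lemma 5.** *There is a constant $C_3$ such that, for each $\epsilon\in(0,1]$, all large $n$ (depending on $\epsilon$), all admissible $M$ and all $k\ge C_3/\sqrt\epsilon$,*
$$e_B(M;k)\le\exp\{-nE(v)+2\lambda_+\epsilon n\}.$$

*Proof.* Choose a constant $w^*>1$ with $\psi(w^*)\ge\log\max I$. Define
$$w_j=(1+s_j)w_{j-1},\qquad s_j=\min\Big\{\frac12,\ \frac{\epsilon+\psi(w_{j-1})/2}{1+w_{j-1}}\Big\}, \tag{4.13}$$
and stop at the first $J$ with $w_J\ge w^*$.

We first bound $J$. On the relevant compact range, $\psi(w)\ge b(w-1)^2$. So $d_j\ge b(\epsilon+(w_{j-1}-1)^2)$. At most $C/\sqrt\epsilon$ steps start within $\sqrt\epsilon$ of $1$. At most $2+C/(2^i\sqrt\epsilon)$ steps start at a distance from $1$ between $2^i\sqrt\epsilon$ and $2^{i+1}\sqrt\epsilon$. Only $O(\log(2/\epsilon))$ values of $i\ge0$ occur. Thus $J\le C/\sqrt\epsilon$.

If all $J+1$ codes fail at $(x,y)$, then $\Delta_0>1$. Moreover, either $\Delta_J>1$, or there is a $j\ge1$ such that $\Delta_{j-1}>1\ge\Delta_j$ and $c_j$ picks a wrong tuple. We bound these two possibilities in turn.

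Write $\mathbb E_{j-1}$ for expectation given $U_1,\dots,U_{j-1}$. Then $\mathbb E_{j-1}\ell_j^{-1}=\int q_j=1$, so $\mathbb E\Gamma_J^{-1}=1$. If $\Delta_J>1$, then (4.11) and $\psi(w_J)\ge\log v$ give $\Gamma_J\le e^\zeta$. By Markov's inequality,
$$\Pr(\Delta_J>1)\le e^\zeta. \tag{4.14}$$

Next, a Gaussian integral gives
$$\mathbb E_{j-1}\ell_j=\int\frac{p_j^2}{q_j}=\Big(\frac{(1+s_j)^2}{1+2s_j}\Big)^{n/2}\exp\Big\{\frac{nd_j\Delta_{j-1}}{1+2s_j}\Big\}\le e^{n(s_j+d_j\Delta_{j-1})}.$$
We have $d_j=s_jw_{j-1}\le w_{j-1}/2$. So on $\{\Delta_{j-1}>1\}$,
$$d_j\Delta_{j-1}\le s_jw_{j-1}+\tfrac12w_{j-1}(\Delta_{j-1}-1).$$
On this event, (4.11) and (4.13) now yield
$$\Gamma_{j-1}\,\mathbb E_{j-1}(1+\ell_j)\le2Me^\zeta e^{n[s_j(1+w_{j-1})-\psi(w_{j-1})/2]}\le2Me^{\zeta+\epsilon n}.$$
We also have
$$\prod_{l\le j}(1+\ell_l)=\Gamma_{j-1}(1+\ell_j)\prod_{l<j}(1+\ell_l^{-1}),\qquad\mathbb E\prod_{l<j}(1+\ell_l^{-1})=2^{j-1}.$$
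It follows that
$$\mathbb E\Big[1\{\Delta_{j-1}>1\}\prod_{l\le j}(1+\ell_l)\Big]\le2^jMe^{\zeta+\epsilon n}.$$
Together with (4.12) and (4.14), this bounds the probability that the whole chain fails at $(x,y)$ by
$$2^{J+1}(1+\log M)^Je^{\zeta+\epsilon n}\le e^{\zeta+2\epsilon n}$$
for large $n$.

Take $\lceil\lambda_+\rceil$ independent chains. They contain at most $C_3/\sqrt\epsilon$ codes. All of these fail at $(x,y)$ with probability at most
$$\min\{1,e^{\zeta+2\epsilon n}\}^{\lceil\lambda_+\rceil}\le e^{\lambda(\zeta+2\epsilon n)} .$$
By (4.3), $\mathbb E_Pe^{\lambda\zeta}=e^{-nE(v)}$. By Fubini's theorem, some realization of the random codes satisfies the stated bound. □

For Theorem 2 we need the correct polynomial factor. Independent codes with a single layer provide it.

**Lemma 6.** *There is a constant $C_4$ such that, for large $n$ and admissible $M$, with $k^*=\lceil C_4\sqrt n\rceil$,*
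$$e_B(M;k^*)\le C_4\,n^{-1/2}e^{-nE(v)}.$$

The proof is in Appendix B.

*Proof of Theorem 1.* By monotonicity, we may replace $M_n$ by $\max\{M_n,\lceil e^{nR}\rceil\}$ in Definition 2. So we consider only sequences with $v\to e^{2R}$.

For $k\ge C_3$, Lemma 5 with $\epsilon=(C_3/k)^2$ gives
$$\rho_B(R;k)\ge E(e^{2R})-2\lambda_+C_3^2/k^2 .$$
By (2.2) and Lemma 1, $\rho_B(R;k)\le\rho_A(R)\le E(e^{2R})$. This proves (2.4), and it proves the upper bound for $k\ge C_3$. Since $\rho_B\ge0$, increasing $C_1$ covers the remaining $k$.

For the lower bound, put $C_5=1458\,C_0^4$. Choose a constant $\epsilon$, independent of $k$, with
$$\epsilon\le a,\qquad25C_0^2\epsilon\le1,\qquad(C_5+2)\epsilon\le\min\{1,\lambda_-\}/16 .$$
Fix $k$, let $n$ be large, and put $t=\epsilon n/k^2$. Take any $k$ $B_n$-codes of admissible size $M$. Let $\mathcal F$ be the event that all of them fail.

Fix $x\ne0$. Lemma 3 supplies planks $S_i(x)$ and functions $\eta_i$. Let $W\perp x$ be the span of the $k$ directions. The hypotheses of Theorem 3(b) hold on each translate of $W$, because $25k\kappa\omega=25C_0^2\epsilon/k\le1$ and $\omega\to\infty$. So, given $\xi_\perp$, the probability that $\xi$ avoids all the planks is at least
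$$\tfrac14e^{-C_5k^2t^2/n}=\tfrac14e^{-C_5\epsilon t}.$$

The event $|\xi_W|^2>t/2$ has probability at most $2^{k/2}e^{-t/8}$. Outside it, (4.10) gives the implications
$$-\tfrac{3t}4\le\zeta\le-\tfrac t2\ \Longrightarrow\ -t\le\zeta_\perp\le-\tfrac t2\ \Longrightarrow\ -t\le\zeta\le-\tfrac t4 .$$
Integrate over the $\xi_\perp$ that satisfy the middle condition, and discard the exceptional sets of Lemma 3. We get
$$Q\big(\mathcal F,\ \zeta\le-\tfrac t4\,\big|\,x\big)\ge\tfrac14e^{-C_5\epsilon t}\,Q\big(-\tfrac{3t}4\le\zeta\le-\tfrac t2\,\big|\,x\big)-2^{1+k/2}e^{-t/8}-\sum_i\eta_i(x).$$
The directions no longer appear in this inequality, so we can average it over $x$.

By (4.4), $Q(-3t/4\le\zeta\le-t/2)\ge e^{-2\epsilon t}$ for large $n$. By the choice of $\epsilon$, the subtracted terms are negligible. Hence
$$Q(\mathcal F,\ \zeta\le-t/4)\ge\tfrac18e^{-(C_5+2)\epsilon t}\ge\tfrac18e^{-\lambda_-t/16}.$$
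On this event, $e^{-\lambda\zeta}\ge e^{\lambda_-t/4}$. By (4.3), for all large $n$,
$$e_B(M;k)\ge\frac18\exp\Big\{-nE(v)+\frac{\lambda_-\epsilon}8\cdot\frac n{k^2}\Big\}. \tag{4.15}$$
This is the lower bound, with $b_1=\lambda_-\epsilon/8$. □

*Proof of Corollary 1.* By (2.2), $\rho_B(R;k_n)\le\rho_A(R)$. If $k_n\to\infty$, then $\rho_B(R;k_n)\ge\rho_B(R;k)$ for every $k$, and Theorem 1 gives equality. If $k_n\le k$ for infinitely many $n$, then (4.15) gives $\rho_B(R;k_n)\le\rho_A(R)-b_1/k^2$. □

*Proof of Theorem 2.* Write $M=M_n$. All sizes used below are admissible for large $n$.

For a fixed integer $l$, we combine (2.2), Lemma 6 and (4.5) to get
$$e_B(M;lk^*)\le e_B(lM;k^*)\le C_4\,l^{-\lambda_-}n^{-1/2}e^{-nE(v)}.$$
By Lemma 1, this is at most $e_A(M)$ when $l$ is a large enough constant. Hence $K_n(M)\le C_2\sqrt n$.

For the lower bound, the same three facts give
$$e_A(M)\le e_B(\lfloor M/k^*\rfloor;k^*)\le C\,n^{(\lambda_+-1)/2}e^{-nE(v)}. \tag{4.16}$$
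Put $t=(2+\lambda_+/\lambda_-)\log n$ and $\mathcal H=\{-t\le\zeta\le-t/2\}$. By (4.4), $Q(\mathcal H)\ge bt/\sqrt n$.

Take one $B_n$-code $c$ of size $M$, and fix $x\ne0$. Let $W$ be the line spanned by the direction of $S(x)$, and put $\omega=C_0t/\sqrt n$. The event $|\xi_W|^2>t$ has probability at most $2e^{-t/2}\le2/n$. Outside it, (4.10) gives
$$\mathcal H\ \Longrightarrow\ -\tfrac{3t}2\le\zeta_\perp\le-\tfrac t2\ \Longrightarrow\ -\tfrac{3t}2\le\zeta\le0 .$$
Applying Theorem 3(a) on each translate of $W$, we get
$$Q(T_n(c)\cap\mathcal H\mid x)\le\eta(x)+\frac2n+8\omega\Big[Q\big(-\tfrac{3t}2\le\zeta\le0\,\big|\,x\big)+\frac2n\Big].$$
Averaging over $x$ and using (4.4) yields $Q(T_n(c)\cap\mathcal H)\le Ct^2/n$.

Let $k\le b_2\sqrt n/\log n$, where $b_2$ is a sufficiently small constant. Then any $k$ codes together succeed on at most half of the $Q$-probability of $\mathcal H$. By (4.3),
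$$e_B(M;k)\ge b\,n^{-1/2}e^{\lambda_-t/2}e^{-nE(v)}=b\,n^{\lambda_-+(\lambda_+-1)/2}e^{-nE(v)} .$$
For large $n$ this exceeds the right-hand side of (4.16). Hence $K_n(M)>k$. □

## V. Concluding remarks

For the Gaussian source (2.1) at rates satisfying (2.3), encoder side information saves no rate, and yet no fixed number of Wyner–Ziv codes can replace it. Iriyama [1, Lemma 1] showed that the reliability function of a subadditive coding system does not change when polynomially many codes are used. The present system behaves very differently: by Theorem 1, $\rho_B(R;k)$ increases strictly at infinitely many $k$.

Lemmas 5 and 6 bound the failure probability pointwise in $(x,y)$, by a function of $|x-y|$. The upper bounds in Theorems 1 and 2 therefore hold for any law of $Y$, provided $Z$ is i.i.d. Gaussian and independent of $Y$. The lower bounds use the Gaussian law of $Y$. Some assumption on $Y$ is necessary, since the two kinds of code coincide when $Y$ is constant.

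Three questions remain open. We have not closed the logarithmic gap in Theorem 2. We have not shown that $k^2(\rho_A(R)-\rho_B(R;k))$ converges, and our constants are not optimized. We also do not know whether the inverse-square law holds for other sources without rate loss, such as a binary source with erased side information.

## Appendix A. Proof of Lemma 2

Let $\delta>0$ be small. Terms written $O(\delta)$ are uniform in $v\in I$, in $n$ and in the code. Put $N=Y''-\beta X$. This vector has law $N(0,\nu I_n)$ and is independent of $(X,Y')$. Let $\mathcal T$ be the event that each of
$$|X|^2-nV,\quad|X-Y'|^2-nv,\quad|N|^2-n\nu,\quad\langle N,X-G'\rangle,\quad\langle N,\Pi G'\rangle$$
has absolute value at most $\delta n$. On $\mathcal B$, the vectors $X-G'$ and $\Pi G'$ have norm at most $\sqrt n$. Chi-square and Gaussian tail bounds therefore give
$$\Pr(\mathcal B\setminus\mathcal T)\le10\,e^{-b\delta^2n}. \tag{A.1}$$

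We derive two constraints that hold on $\mathcal B\cap\mathcal T$. The first is
$$|Y''-\beta G'|^2=|N+\beta(X-G')|^2\le n(\nu+\beta^2+3\delta). \tag{A.2}$$

For the second we use an elementary formula. If $H\perp X$, the squared distance from $X$ to the line spanned by $X+H$ is $(|X|^{-2}+|H|^{-2})^{-1}$.

Put $\tilde V=|X|^2/n=V+O(\delta)$, which exceeds $1$ by a constant. Both $G'$ and $G''$ lie within $\sqrt n$ of $X$. So we can write $G'=\alpha'(X+H')$ and $G''=\alpha''(X+H'')$, with $H',H''\perp X$ and
$$\alpha',\alpha''\ge1-\tilde V^{-1/2},\qquad|H'|^2,\ |H''|^2\le\frac n{1-1/\tilde V}.$$
Moreover,
$$\alpha'\alpha''\langle H',H''\rangle=\langle G'',\Pi G'\rangle=\langle G''-Y'',\Pi G'\rangle+\langle N,\Pi G'\rangle\le2\delta n .$$
Hence $\bar H=(H'+H'')/2$ satisfies
$$|\bar H|^2\le n\Big[\frac1{2(1-1/V)}+O(\delta)\Big].$$
The vector $X+\bar H$ lies in the span of $G'$ and $G''$. The distance formula gives
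$$\operatorname{dist}\big(X,\operatorname{span}(G',G'')\big)^2\le n\Big[\frac1{2-1/V}+O(\delta)\Big]. \tag{A.3}$$

Now fix $Y'=y'$ and the message $m$. This fixes $G'$. By (A.2), $y''$ ranges over a set of volume at most
$$[2\pi e(\nu+\beta^2)]^{n/2}e^{O(\delta)n}.$$
Given also $y''$, the vector $G''$ is fixed. By (A.3) and $|x|^2\le2nV$, the word $x$ then lies in the product of a disc and an $(n-2)$-dimensional ball. This product has volume at most
$$Cn\Big[\frac{2\pi e}{2-1/V}\Big]^{n/2}e^{O(\delta)n}.$$
On $\mathcal T$, the conditional density of $(X,Y'')$ given $Y'=y'$ satisfies
$$\phi_v(x-y')\,\phi_\nu(y''-\beta x)\le(2\pi e)^{-n}(v\nu)^{-n/2}e^{O(\delta)n}.$$
Multiply these three bounds and sum over the $M=v^{n/2}$ messages. Since $\beta^2/\nu=1/v-1/V$, we obtain
$$\Pr(\mathcal B\cap\mathcal T)\le Cn\left(\frac{1+1/v-1/V}{2-1/V}\right)^{n/2}e^{O(\delta)n}.$$
Because $v>1$, the ratio is less than $1$, uniformly on $I$. So this probability is exponentially small when $\delta$ is a sufficiently small constant. Together with (A.1), this proves the lemma. □

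## Appendix B. Proof of Lemma 6

Use the random code $c_1$ with $J=1$ and $w_1=1$, so that $d=d_1=1-1/v$. Fix $(x,y)$ with $\zeta=-u<0$. Necessarily $u\le n/2$.

Put $\zeta_1=\frac n2(\Delta_1-1)$. By (4.11), $\ell_1=Me^{\zeta-\zeta_1}$. A wrong point is decoded only if one of the $r_1-1$ points of smaller rank has the same label. By Lemma 4, this has probability at most $e^{\zeta-\zeta_1}$ given $U_1$.

We have $x-\hat x_1=(x-y)/v-\sqrt d\,N$ with $N$ standard Gaussian. Hence $\mathbb E\zeta_1=-u/v$. After a rotation, $\zeta_1-\mathbb E\zeta_1$ is a sum of the $n$ i.i.d. variables
$$\tfrac d2(N_i^2-1)-z\sqrt d\,N_i,\qquad z=\frac{|x-y|}{v\sqrt n}\in[0,1].$$
Their variances are bounded below by a constant, and they are uniformly subexponential.

Let $\alpha=\min_{v\in I}\min\{1/v,\ (1-1/v)/2\}$, and put
$$h(u)=\Pr\big(|\zeta_1-\mathbb E\zeta_1|>\alpha u\big).$$
When $|\zeta_1-\mathbb E\zeta_1|\le\alpha u$, we have both $\zeta_1\le0$ and $\zeta-\zeta_1\le-\alpha u$. So the probability that the random code fails at $(x,y)$ is at most
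$$h(u)+(1-h(u))e^{-\alpha u}. \tag{B.1}$$

Take a large constant $u_0$ with $e^{-\alpha u_0}\le1/2$. For large $n$ and $u_0\le u\le n/2$, the Berry–Esseen theorem and Bernstein's inequality give, respectively,
$$1-h(u)\ge b\min\{1,u/\sqrt n\},\qquad h(u)\le2e^{-bu^2/n}.$$
Let $C_6\ge1$ be a sufficiently large constant. For $u\ge C_6\sqrt n$, the second bound shows that (B.1) is at most $e^{-u/\sqrt n}$. For $u_0\le u\le C_6\sqrt n$, the first bound shows that (B.1) is at most $1-bu/(2C_6\sqrt n)$. So there is a constant $b_3$ such that (B.1) is at most $e^{-b_3u/\sqrt n}$ for all $u_0\le u\le n/2$.

Take $k\ge(\lambda_++1)\sqrt n/b_3$ independent copies of the code. When $u\ge u_0$, all of them fail with probability at most $e^{-(\lambda+1)u}$. By (4.3) and (4.4),
$$e_B(M;k)\le e^{-nE(v)}\frac C{\sqrt n}\Big(\int_{-\infty}^{u_0}e^{\lambda u}\,du+\int_{u_0}^\infty e^{-u}\,du\Big).$$
The bracket is bounded by a constant, and the lemma follows for $C_4$ large enough. □
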